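# Approval Voting under Denial Constraints: A Dichotomy for Plain Constraints without Keys, and None with Keys unless P = NP

Claude

*Autonomous unpublished manuscript*

## Abstract

Yona and Kimelfeld proposed to constrain Approval-Based Committee (ABC) voting through dependencies over a database that describes the candidates. For one denial constraint (DC), they showed that approval voting is NP-hard in general and becomes tractable once a key is declared. We ask whether this result extends to a classification of DCs, and show that the answer depends on the keys.

Call a DC *plain* if its only comparisons state that committee members are distinct. Without keys, we prove a decidable dichotomy for all finite sets of plain DCs, with arbitrary self-joins and constants: winner determination under approval voting is in polynomial time or NP-complete. With keys, and assuming P ≠ NP, there is no such theorem, even for a single comparison-free DC over binary relations keyed by their first attribute. One such DC gives an NP-intermediate problem, and recognizing the tractable ones is $\Sigma^0_2$-complete, hence undecidable. The construction needs self-joins: for a single comparison-free DC without them, we give a dichotomy under arbitrary key attributes.

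## 1 Introduction

An Approval-Based Committee (ABC) election selects $k$ candidates on the basis of approval ballots. The simplest rule is Approval Voting (AV), which maximizes the total number of approvals of the selected candidates. Committees are often subject to further requirements, such as quotas on labels [4] or the absence of conflicts between members [17].

Yona and Kimelfeld [20] express such requirements as dependencies over a database, extended with a relation $\mathrm{Com}$ that holds the committee. They analyze one family of tuple-generating dependencies (TGDs) and one denial constraint (DC). In both cases the problem is NP-hard, and declaring keys can make it tractable. A system built on this framework should therefore inspect the constraints and the keys, and choose an efficient algorithm whenever one exists. This calls for a classification of the tractable cases.

In this work, we determine how far such a classification can go for *plain* DCs, whose only comparisons say that two committee members differ. Every DC that [20] imposes on a committee, in its examples, theorems and experiments, is plain.

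Without keys, we give a complete classification. Winner determination is NP-complete if some conflict can be repeated in many mutually independent copies, and it is in polynomial time otherwise. The condition is decidable.

With keys, classification is impossible unless P = NP. We compile any counter machine into a single DC, so that the growth rate of the machine's output governs the complexity of the election. As in the DC theorem of [20], all relations are binary and keyed by their first attribute. We obtain NP-intermediate cases, and we show that neither the tractable nor the NP-complete cases can even be enumerated by an algorithm.

Deleting candidates to remove all violations resembles the *resilience* problem. Dichotomies for resilience are known for self-join-free conjunctive queries, also with functional dependencies [8], and for unions of conjunctive queries over digraphs under bag semantics [3]. In our problem only $\mathrm{Com}$ can change, and its size is prescribed. Our hardness result without keys is a relative of the node-deletion theorems of Lewis and Yannakakis [14, 18]. The difference is that an unelected candidate stays in the database and can still connect other candidates into a conflict. The matching algorithm rests on a theorem of Yolov [19].

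Non-dichotomy results are known for fragments of existential second-order logic [7] and for infinite-domain constraint satisfaction [2]. Like them, ours ultimately relies on the diagonalization of Ladner [13]. The obstacle specific to our setting is that a DC cannot require any fact to exist. If the database contains a computation that certifies the instance, then deleting that computation leaves a valid input. Moreover, the voters can weight the candidates arbitrarily. We overcome this by making every path of conflicts between two branching points carry a computation of its own.

## 2 Preliminaries

**Approval-Based Committee voting.** An election has a set $C$ of candidates, voters who each approve a subset of $C$, and a committee size $k$. The *weight* of a candidate is the number of voters who approve it. The AV score of a committee is the total weight of its members. Any nonnegative integer weights, written in unary, can be realized by a profile.

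**Relational databases.** A database over a finite schema is a finite set of *facts*, with values from a countably infinite domain. An attribute of a relation is a *key attribute* if no two facts of the relation may agree on it. A DC has the form $\forall\vec x\,\neg(\varphi(\vec x)\wedge\psi(\vec x))$, where $\varphi$ is a conjunction of relational atoms containing all the variables and $\psi$ is a conjunction of comparisons. A *term* is a variable or a constant, and atoms may contain both.

**Hypergraphs.** A set of vertices is *independent* if it contains no hyperedge. The *incidence graph* joins each hyperedge to its vertices. We use the following standard observation.

**Fact.** *If every component of the incidence graph has at most one cycle, then a heaviest independent set of size $k$ can be found in polynomial time.*

Indeed, a cycle is broken by trying both choices for one hypergraph vertex on it. On a tree, dynamic programming records the number of selected vertices and one bit: whether the current vertex is selected, or whether the current hyperedge already misses a vertex. The components are then combined by size.

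## 3 Committees in the Presence of Constraints

We follow the framework of [20]. Let $\Gamma$ be a finite set of DCs over a schema extended with the unary symbol $\mathrm{Com}$. A set of facts is *consistent* if it satisfies $\Gamma$. Its *members* are the values $c$ for which it contains $\mathrm{Com}(c)$. For a set $E$ of facts and a set $X$ of values, write
$$E+X=E\cup\{\mathrm{Com}(c):c\in X\}.$$
Given a database $D$, a set $B\subseteq C$ of size $k$ is a *legal committee* if $D+B$ is consistent. It is *winning* if it has the maximum AV score among the legal committees.

We fix the schema, its keys and $\Gamma$, and study two problems in NP. Inputs that violate a key are rejected.

- $\mathrm{Legal}(\Gamma)$: is there a legal committee?
- $\mathrm{Win}(\Gamma)$: is there a legal committee with AV score at least a given $\theta$?

The first is the case $\theta=0$ of the second, and does not depend on the voting rule.

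A *committee variable* of a DC is one that occurs in a $\mathrm{Com}$ atom. The DC is *plain* if each comparison has the form $c\ne c'$ for committee variables $c,c'$.

Let $r\ge2$ bound the number of relational atoms in a DC of $\Gamma$. For a set $Z$ of values, the *sum over $Z$* of sets of facts, written $\oplus$, is their union after the values outside $Z$ are renamed apart.

**Definition.** A *repeatable conflict* consists of a set $F$ of at most $r$ facts, a finite set $Z$ of values that includes the constants of $\Gamma$, and distinct values $a,b\notin Z$, such that:

1. $F+\{a,b\}$ is inconsistent;
2. the sum over $Z$ of $r$ copies of $F+\{a\}$ and $r$ copies of $F+\{b\}$ is consistent.

Values of $Z$ that occur in neither $F$ nor $\Gamma$ play no role. Up to renaming, there are thus finitely many choices to test, so the existence of a repeatable conflict is decidable.

**Example 1.** The DC analyzed in [20] forbids two members with a common affiliation:
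$$\neg\big(\mathrm{Com}(c_1)\wedge\mathrm{Com}(c_2)\wedge R(c_1,x)\wedge R(c_2,x)\wedge c_1\ne c_2\big).$$
It has the repeatable conflict $F=\{R(a,x),R(b,x)\}$ with $Z=\emptyset$.

**Example 2.** Replace the two $R$ atoms by $\mathrm{Minister}(c_1)\wedge\mathrm{Minister}(c_2)$. In a repeatable conflict, $F$ would have to contain $\mathrm{Minister}(a)$. Two copies of $F+\{a\}$ would then be inconsistent, so no repeatable conflict exists.

## 4 Complexity Study

We begin with schemas that have no keys. All proofs are in the Appendix.

**Theorem 1.** *Let $\Gamma$ be a finite set of plain DCs over a schema without keys. If $\Gamma$ has no repeatable conflict, then a winning committee under AV can be found in polynomial time, whenever one exists. Otherwise, $\mathrm{Win}(\Gamma)$ is NP-complete.*

The difficulty in the hardness proof is that gluing copies of a conflict may create unintended violations. We show that such violations yield a new gadget whose two ends are at least twice as far apart. Since violations have bounded size, some gadget can be glued freely.

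We now allow keys. Call a DC *functional* if it has no comparisons and every relation of its schema, other than $\mathrm{Com}$, is binary with its first attribute as a key.

A *counter machine* has finitely many states and counters, and starts in a state $q_0$ with all counters zero. Each state either has one transition, which increments a counter, or has two transitions: one decrements a counter if it is positive, and the other applies if that counter is zero. The machine is thus deterministic and runs forever. We require that counter 1, the *output*, is never decremented. Let $g_M(n)$ be the output of machine $M$ after $n$ steps.

**Theorem 2.** *From a counter machine $M$ one can compute a functional DC $\delta_M$ with the following properties.*

1. *For databases with $n$ facts, a winning committee under AV can be found, or its absence established, in time $2^{g_M(n)}$ times a polynomial in the input size.*
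2. *An instance of Vertex Cover with $m$ vertices and maximum degree three can be transformed into an equivalent instance of $\mathrm{Legal}(\delta_M)$ in time polynomial in $m+n$, provided that $g_M(n)\ge m$.*

The upper bound holds for every database that satisfies the keys and for every profile. By choosing the machine, we obtain our main negative result.

**Theorem 3.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *There is a functional DC $\delta$ such that $\mathrm{Legal}(\delta)$ and $\mathrm{Win}(\delta)$ are neither in P nor NP-hard, even under polynomial-time Turing reductions.*
2. *Given a functional DC $\delta$, deciding whether $\mathrm{Win}(\delta)$ is in P is $\Sigma^0_2$-complete. So is deciding whether it is NP-complete. The same holds for $\mathrm{Legal}(\delta)$.*
3. *Tractability remains undecidable under the promise that the two problems are both in P or both NP-complete.*
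4. *Assume also the Exponential Time Hypothesis (ETH). For every integer $c\ge2$, there is a functional DC for which both problems can be solved in time $2^{O(\log^c N)}$ but not in time $2^{o(\log^c N)}$, where $N$ is the input size.*

By Theorem 1, keys are necessary for these phenomena among plain DCs. For a single comparison-free DC, self-joins are necessary as well.

To state this, draw an arrow from a term $y$ to a term $z$ if some atom contains $z$ and has $y$ in a key attribute. Say that $y$ *determines* $z$ if a possibly empty sequence of arrows leads from $y$ to $z$. A variable is *fixed* if a constant determines it. The other variables form *components*, where two variables are adjacent if they share an atom.

**Theorem 4.** *Let $\delta$ be a comparison-free DC in which no relation other than $\mathrm{Com}$ occurs twice, over a schema with arbitrary key attributes. Suppose that every component has either at most one committee variable, or exactly two, one of which determines the other. Then a winning committee under AV can be found in polynomial time, whenever one exists. Otherwise, $\mathrm{Win}(\delta)$ is NP-complete.*

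## 5 Concluding Remarks

Keys produce the tractable cases of [20], and they also rule out a general classification. Unless P = NP, every computable sufficient condition for tractability misses some tractable functional DC. Further classifications in the presence of keys must therefore restrict the form of the constraints, as Theorem 4 does.

Several cases remain open. The DC $\delta_M$ uses constants and many committee atoms, so it does not exclude a dichotomy for a single DC with two committee atoms. Theorem 1 classifies $\mathrm{Win}$, and we have not classified $\mathrm{Legal}$ without keys. It would also be interesting to understand the parameterized complexity with respect to the committee size.

## A Proof of Theorem 1

We use two properties of consistency.

- **(C1)** A set of facts is consistent if and only if all its subsets of at most $r$ facts are.
- **(C2)** Suppose that a map on values fixes the constants, sends the facts of $E$ to facts of $E'$, and is injective on the members of $E$. If $E'$ is consistent, then so is $E$.

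Property (C2) holds because such a map carries a violation of a plain DC to a violation. We first prove tractability.

**Lemma A.1.** *If there is no repeatable conflict, then a winning committee can be found in polynomial time.*

*Proof.* If $D$ is inconsistent, then no committee is legal. Otherwise, let $\mathcal H$ be the hypergraph of minimal sets $X\subseteq C$ with $D+X$ inconsistent. Its hyperedges have size at most $r$, so it can be computed in polynomial time.

An *$mK_2$ minor* of $\mathcal H$ consists of a set $K\subseteq C$ and disjoint pairs $\{a_i,b_i\}\subseteq C\setminus K$, for $1\le i\le m$, with the following property. For every subset $X$ of the union of the pairs, $K\cup X$ is independent if and only if $X$ contains no pair.

Yolov [19, Theorem 1.5] proved that, for fixed $r$ and $m$, the absence of an $mK_2$ minor implies that the number of maximal independent sets is polynomial in $|\mathcal H|$. For fixed $r$, these sets can be listed in time polynomial in the input and output sizes [5]. We can then take the $k$ heaviest candidates of each sufficiently large set, and return the best result. It therefore suffices to bound $m$ in terms of $\Gamma$.

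Given an $mK_2$ minor, choose $F_i\subseteq D+K$ with $|F_i|\le r$ and $F_i+\{a_i,b_i\}$ inconsistent. Let $V_i$ consist of $a_i$, $b_i$, the constants of $\Gamma$, and the values of $F_i$. These sets have bounded size. If $m$ is large, the sunflower lemma [6] gives many indices whose sets $V_i$ pairwise intersect in the same set $Z$.

Discard the at most $|Z|$ indices with $a_i\in Z$ or $b_i\in Z$. The triples $(F_i,a_i,b_i)$ have boundedly many isomorphism types over $Z$, so for large $m$ some $2r$ of them have the same type. Select $a_i$ from $r$ of these and $b_i$ from the other $r$, obtaining a set $X$ that contains no pair. The sum required in the definition of a repeatable conflict is a subset of the consistent set $D+(K\cup X)$. This is a contradiction. ∎

For the rest of this section, fix a repeatable conflict $(F_0,Z,a_0,b_0)$. All sums are over $Z$. The first step finds a background in which disjoint sets of facts do not interact.

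**Lemma A.2.** *There is a finite set $\Omega$ of facts with the following property. Call $X$ "good" if $\Omega\oplus X$ is consistent, and "bad" otherwise. Then $F_0+\{a_0\}$ and $F_0+\{b_0\}$ are good, and the sum of two good sets is good.*

*Proof.* Let $\mathcal W$ consist of all finite sums of copies of $F_0+\{a_0\}$ and $F_0+\{b_0\}$. Call $\Omega$ *admissible* if $\Omega\oplus W$ is consistent for all $W\in\mathcal W$. By (C1) and repeatability, the empty set is admissible.

Let $\mathcal G(\Omega)$ be the class of all finite $X$ with $\Omega\oplus X$ consistent. This class is determined by the isomorphism types over $Z$ of its sets of at most $r$ facts. Hence there are finitely many such classes. Choose an admissible $\Omega$ for which $\mathcal G(\Omega)$ is minimal under inclusion. Then
$$\mathcal G(\Omega\oplus X)=\mathcal G(\Omega)\quad\text{whenever }\Omega\oplus X\text{ is admissible.}\tag{1}$$

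Let $X$ and $Y$ be good. For $W\in\mathcal W$, the set $\Omega\oplus W$ is admissible, so $\Omega\oplus W\oplus X$ is consistent by (1). Thus $\Omega\oplus X$ is admissible. Applying (1) again shows that $\Omega\oplus X\oplus Y$ is consistent. ∎

A *path* in a set of facts is a sequence of values outside $Z$ in which consecutive values occur in a common fact. Its length is its number of steps. A minimal bad set has at most $r$ facts, and by Lemma A.2 it is not the sum of two proper subsets. So any two of its values outside $Z$ are joined by a path of length at most $r$.

Next, we define the gadgets. Consider a tuple $(F,L,R,P,Q)$, where $F$ is a finite set of facts, $L$ and $R$ are disjoint finite sets of values outside $Z$, and $P\subseteq L$ and $Q\subseteq R$. All bipartite graphs below are finite and have designated left and right sides.

For a bipartite graph $H$, let $F(H)$ be the union of one copy of $F$ for each edge $uv$, with $u$ on the left. In this copy:

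- a value $x\in L$ becomes $(x,u)$;
- a value $x\in R$ becomes $(x,v)$;
- the values of $Z$ are unchanged;
- any other value $x$ becomes $(x,uv)$.

We say that $(x,w)$ is *owned* by the vertex or edge $w$. For $U\subseteq V(H)$, obtain $F(H,U)$ from $F(H)$ by adding the members $(x,w)$ for all $w\in U$, where $x$ ranges over $P$ if $w$ is on the left and over $Q$ otherwise.

The tuple is a *link* if:

- **(L1)** $F(H,U)$ is good whenever $|U|\le1$;
- **(L2)** $F(H,U)$ is bad for some $H$ and $U$.

In (L2), we may assume that $H$ has no isolated vertices and $U=V(H)$, since adding facts preserves badness. The *width* of the link is the least length of a path from $L$ to $R$ in $F$, or $\infty$ if there is none. It is at least 1.

If the width is $\omega$, then
$$\text{a path in }F(H)\text{ between values owned by distinct vertices }u,u'\text{ has length at least }\omega\cdot\mathrm{dist}_H(u,u').\tag{2}$$
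To see this, cut the path at its vertex-owned values. Each piece lies in the copy of a single edge. A piece whose ends have different owners projects to a path between $L$ and $R$.

**Lemma A.3.** *A link exists, and every link has width at most $r$.*

*Proof.* Let $X$ be a minimal bad subset of $F_0+\{a_0,b_0\}$. By Lemma A.2, both $a_0$ and $b_0$ are members of $X$. Put $L=P=\{a_0\}$, and let $R=Q$ consist of the other members of $X$ outside $Z$. Obtain $F$ from $X$ by deleting the $\mathrm{Com}$ facts of $P\cup Q$.

A single edge gives (L2). If $|U|\le1$, the projection $(x,w)\mapsto x$ maps $F(H,U)$ into $F+P$ or $F+Q$, injectively on members. Both targets are proper subsets of $X$, hence good. Extend the projection by the identity on $Z$ and on the values of $\Omega$. Then (C2) gives (L1).

Now take any link and a minimal bad subset of some $F(H,U)$. By (L1), this subset contains added members of two distinct vertices. They are joined by a path of length at most $r$, so (2) bounds the width. ∎

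Call a link *widest* if it has maximum width. With respect to a link, a bipartite graph $G$ is *safe* if $F(H,V(G))$ is good for every $H$ that contains $G$ as an induced subgraph, with sides preserved. Single vertices are safe by (L1).

**Lemma A.4.** *For a widest link, a disjoint union of safe graphs is safe. In particular, $P$ and $Q$ are nonempty.*

*Proof.* Let the width be $\omega$. Suppose that $G_1$ and $G_2$ are safe, that $H$ contains their disjoint union as an induced subgraph, and that $F(H,V(G_1)\cup V(G_2))$ is bad.

Define a new tuple with $F'=F(H)$. Let $L'$ consist of the values owned by the vertices and edges of $G_1$, and let $P'$ consist of the members added for $V(G_1)$. Define $R'$ and $Q'$ from $G_2$ in the same way. A single edge witnesses (L2) for this tuple.

For (L1), take a bipartite graph $J$. Form a graph $H_J$ with a copy of $G_1$ for each left vertex of $J$ and a copy of $G_2$ for each right vertex. For each edge of $J$, add a fresh copy of the rest of $H$, attached as in $H$. Up to renaming, $F'(J)\subseteq F(H_J)$. Each copy of $G_1$ or $G_2$ is induced in $H_J$, so their safety gives (L1).

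A path from $L'$ to $R'$ visits a value owned by a vertex of $G_1$ and a value owned by a vertex of $G_2$. These vertices are at distance at least two in $H$. By (2), the new link has width at least $2\omega$, a contradiction.

Finally, if $Q$ is empty, then $F(H,U)$ depends only on the left vertices of $U$. These induce an edgeless graph, which is safe. This contradicts (L2). The argument for $P$ is symmetric. ∎

**Lemma A.5.** *There is a widest link with $|P|=|Q|=1$. For every such link, some star with a left center is not safe.*

*Proof.* Choose a widest link with $|P|+|Q|$ minimum, and pick $a\in P$ and $b\in Q$. Removing $a$ from $P$ preserves (L1), so it must destroy (L2). That is, after this removal every set $F(H,U)$ is good. The same holds after removing $b$ from $Q$.

Put $F^*=F+((P\cup Q)\setminus\{a,b\})$, and consider $(F^*,L,R,\{a\},\{b\})$. If $|U|\le1$, then $F^*(H,U)$ is contained in one of the good sets just described, which gives (L1). For $H$ without isolated vertices, $F^*(H,V(H))=F(H,V(H))$, which gives (L2). The width is unchanged.

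Now let $(F,L,R,\{a\},\{b\})$ be a widest link, and suppose that all stars with a left center are safe. In any $H$, the right side together with at most one left vertex induces a graph consisting of isolated vertices and at most one such star. This graph is safe by Lemma A.4. Hence $(F+\{b\},L,R,\{a\},\emptyset)$ satisfies (L1). It satisfies (L2) as above, so it is a widest link with $Q=\emptyset$. This contradicts Lemma A.4. ∎

**Lemma A.6.** *$\mathrm{Win}(\Gamma)$ is NP-hard.*

*Proof.* Fix a link as in Lemma A.5. Let $s\ge1$ be least such that the star with a left center and $s$ leaves is not safe, and let $H_0$ witness this.

Given a bipartite graph $G$ without isolated vertices, extend it to a graph $H$ as follows. Give every left vertex $u$ a set of $s-1$ new right neighbors, and let $K$ be the set of all these neighbors. For each edge $uv$ of $G$, the vertices $u$, $v$ and the new neighbors of $u$ form a star with $s$ leaves. Extend this star to a copy of $H_0$ using fresh vertices.

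Let $I\subseteq V(G)$. If $I$ contains an edge, then $F(H,I\cup K)$ is bad by the choice of $H_0$. If $I$ is independent, then $I\cup K$ induces isolated vertices and left-centered stars with $s-1$ leaves. In that case $F(H,I\cup K)$ is good by Lemma A.4.

Write $\Omega\oplus F(H,K)$ as $D+K^*$, where $D$ has no $\mathrm{Com}$ facts. For $w\in V(G)$, let $c_w$ be $(a,w)$ or $(b,w)$, according to the side of $w$. We have shown that
$$D+(K^*\cup\{c_w:w\in I\})\text{ is consistent}\iff I\text{ is independent in }G.$$
Since $G$ has no isolated vertices, this also implies that no $c_w$ is in $K^*$. Let $C=K^*\cup\{c_w:w\in V(G)\}$.

We finish with the standard reduction from Clique through the incidence graph (cf. [12]). Take a graph with $n$ vertices, none isolated, and an integer $4\le t\le n$. Let $G$ be its vertex–edge incidence graph. Assign weight $n+1$ to each candidate in $K^*$, weight 1 to each vertex candidate, and weight 0 to each edge candidate. Set
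$$k=|K^*|+\tbinom t2+n-t,\qquad \theta=(n+1)|K^*|+n-t.$$

Given a $t$-clique, we obtain a legal committee of score $\theta$ by selecting $K^*$, the edges of the clique, and the vertices outside it.

Conversely, a legal committee of score at least $\theta$ contains $K^*$ and omits $t'\le t$ vertex candidates. It then contains $\binom t2-t+t'$ edge candidates, all with both ends among the omitted vertices. Hence $\binom t2-t\le\binom{t'}2-t'$. As $t\ge4$, this forces $t'=t$, and the omitted vertices form a clique. ∎

Lemmas A.1 and A.6 establish Theorem 1.

## B Proof of Theorem 2

Let $M$ have $d$ counters. For the construction, add an *idle* transition from $q_0$ to itself that changes nothing. It does not count as a step of $M$.

The DC has one committee variable for each *slot*.

- The *left slots* are $\mathrm{start}_1,\mathrm{start}_2,\mathrm{start}_3$, and $\mathrm{in}_\tau$ for each transition $\tau$.
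- The *right slots* are $\mathrm{end}_1,\mathrm{end}_2,\mathrm{end}_3$, and $\mathrm{out}_\tau$ for each transition $\tau$.

The six start and end slots are *hub slots*. A pair of distinct slots is *permitted* if both are hub slots, or if it is $\{\mathrm{out}_\tau,\mathrm{in}_\tau\}$ for some $\tau$.

The constants are $0$, $1$, the states and the slots, all distinct. The variables are $h,\sigma,\lambda,\rho,o$, the variables $x_j,x_j^+$ for $1\le j\le d$, and $c_s$ for each slot $s$. The DC $\delta_M$ denies the conjunction of the following atoms.

1. $\mathrm{Com}(c_s)$ and $\mathrm{Id}_s(c_s,h)$ for each slot $s$, and $\mathrm{Val}_y(h,y)$ for each variable $y\ne h$.
2. $\mathrm{Succ}(x_j,x_j^+)$, $\mathrm{Pred}(x_j^+,x_j)$ and $\mathrm{Sign}(x_j^+,1)$ for each $j$, together with $\mathrm{Sign}(0,0)$ and $\mathrm{Owner}(x_1,o)$.
3. The atoms of the rules listed below.

A *match* is an assignment to the variables that satisfies in $D$ all atoms other than the $\mathrm{Com}$ atoms. A committee violates $\delta_M$ exactly when it contains the hyperedge $\{\alpha(c_s):s\text{ a slot}\}$ of some match $\alpha$.

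A *rule* $[y\mid z]$, for an ordered pair $(s,t)$ of distinct slots and terms $y,z$, contributes the atoms $E(c_s,y)$ and $E(c_t,z)$. Here $E$ is a relation used only by that rule. The key of $E$ ensures, for all matches $\alpha,\beta$, that
$$\alpha(c_s)=\beta(c_t)\implies\alpha(y)=\beta(z).\tag{3}$$
We use the following rules.

- **(R1)** For $(s,t)$ not permitted: $[0\mid1]$.
- **(R2)** For $(s,t)$ permitted: $[\lambda\mid s]$ if $s$ is a left slot, and $[\rho\mid s]$ otherwise.
- **(R3)** For a start slot $s$ and another hub slot $t$: $[\sigma\mid q_0]$, and $[x_j\mid0]$ for all $j$.
- **(R4)** For an end slot $s$ and another hub slot $t$: $[o\mid c_t]$.
- **(R5)** For $(\mathrm{out}_\tau,\mathrm{in}_\tau)$, where $\tau$ leads from $q$ to $q'$: $[\sigma\mid q]$ and $[q'\mid\sigma]$. For each counter $j$, add $[x_j^+\mid x_j]$ if $\tau$ increments it, $[x_j\mid x_j^+]$ if $\tau$ decrements it, and $[x_j\mid x_j]$ otherwise. If $\tau$ requires counter $j$ to be zero, also add $[x_j\mid0]$.

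This DC is functional. We first analyze an arbitrary database $D$ that has $n$ facts and satisfies the keys.

By the atoms in item 1, a match is determined by its value of $h$, and also by its value of any one $c_s$. In particular, there are at most $n$ matches. An *occurrence* of a value $c$ is a pair $(\alpha,s)$ with $\alpha(c_s)=c$. The value is *shared* if it has at least two occurrences.

Distinct occurrences of a value use distinct slots, and by (R1) each two of these slots form a permitted pair. A shared value is therefore of one of two kinds:

- a *joint*, with exactly two occurrences $(\alpha,\mathrm{out}_\tau)$ and $(\beta,\mathrm{in}_\tau)$;
- a *hub*, which occurs only in hub slots.

Draw an arc from $\alpha$ to $\beta$ for each joint. By (R2), a match has a shared value in at most one left slot and at most one right slot. The matches thus form disjoint directed cycles and paths, possibly with a single match. A hub can occur only in a start slot of the first match of a path, or in an end slot of its last match.

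Call a path *complete* if it has a hub in both of these places. Let $Y$ be the set of hubs at which complete paths end.

**Lemma B.1.** $|Y|\le g_M(n)+1$.

*Proof.* View each relation as a partial function. Define $\bar0=0$ and $\overline{i+1}=\mathrm{Succ}(\bar i)$, as long as the latter exists. We claim that every match $\alpha$ on a complete path has an associated configuration $(q,n_1,\dots,n_d)$ such that:

- $M$ reaches this configuration after as many steps as there are non-idle arcs before $\alpha$;
- $\alpha(\sigma)=q$, and $\alpha(x_j)=\overline{n_j}$ for all $j$;
- $D$ contains $\mathrm{Pred}(\overline{i+1},\bar i)$ and $\mathrm{Sign}(\overline{i+1},1)$ for all $0\le i<\max_j n_j$.

For the first match this follows from (R3). Consider an arc from $\alpha$ to $\beta$ with transition $\tau$. By (R5), $\tau$ leaves the state $q$, its target is $\beta(\sigma)$, and the counters it does not change are copied. This settles the idle transition. There are three other cases.

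*Increment of counter $j$.* We have $\beta(x_j)=\alpha(x_j^+)=\overline{n_j+1}$. The required $\mathrm{Pred}$ and $\mathrm{Sign}$ facts are supplied by $\alpha$.

*Zero test of counter $j$.* We have $\overline{n_j}=0$. If $n_j>0$, then $D$ contains both $\mathrm{Sign}(0,1)$ and $\mathrm{Sign}(0,0)$, which violates the key. So $n_j=0$.

*Decrement of counter $j$.* The value $\overline{n_j}=\beta(x_j^+)$ has sign 1, so $n_j>0$. The key of $\mathrm{Pred}$ gives $\beta(x_j)=\overline{n_j-1}$.

In each case $\tau$ is enabled, so it is the next step of $M$. This proves the claim.

For the last match $\alpha$ of the path, we have $n_1\le g_M(n)$. By (R4), the hub at this end equals $\alpha(o)=\mathrm{Owner}(\overline{n_1})$. There are at most $g_M(n)+1$ such values. ∎

**Lemma B.2.** *Part 1 of Theorem 2 holds.*

*Proof.* Compute the matches and the set $Y$. Remove $Y$ from the incidence graph of the hyperedges. Each path of matches is now attached to at most one hub, at one end only. Each cycle of matches is attached to no hub, and unshared values are leaves. Hence every component has at most one cycle.

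Discard the hyperedges that contain a non-candidate. For each subset of $Y\cap C$, select exactly that subset from $Y$, and complete the committee optimally using the Fact of Section 2. By Lemma B.1, there are at most $2^{g_M(n)+1}$ subsets to try. ∎

**Lemma B.3.** *Part 2 of Theorem 2 holds.*

*Proof.* Let $G$ be a graph of maximum degree three on the vertices $1,\dots,m$, and let $\ell\le m$ be the bound on the vertex cover. We may assume that no vertex is isolated. Create fresh values $y_0,\dots,y_m$.

For each edge $e=\{i,j\}$ with $i<j$, list the configurations of $M$ until its output first equals $j$. If necessary, prepend an idle transition so that the number $L_e$ of configurations is odd. Then $L_e\le n+2$. Create one assignment for each listed configuration, as follows.

- The value of $h$ is fresh. The variables $\sigma,x_1,\dots,x_d$ hold the configuration, with counters written as natural numbers. Each $x_p^+$ holds $x_p+1$, and $o$ holds $y_{x_1}$.
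- Consecutive assignments, related by a transition $\tau$, share a fresh value in the slots $\mathrm{out}_\tau$ and $\mathrm{in}_\tau$.
- The first assignment has $y_i$ in a start slot, and the last has $y_j$ in an end slot. The at most three edges at a vertex use different slots for it.
- Each assignment has now used one left and one right slot. Let $\lambda$ and $\rho$ hold their names, and fill all other slots with fresh values.

Let $D$ consist of the non-$\mathrm{Com}$ atoms of $\delta_M$, instantiated by these assignments. Let $C$ consist of the values placed in slots.

We check the keys. Values of $h$ are fresh, and no value occupies the same slot twice, which handles $\mathrm{Val}_y$ and $\mathrm{Id}_s$. The relations of item 2 are functions by construction. A key violation in the relation of a rule for $(s,t)$ would require a value that occupies both $s$ and $t$. This happens only for permitted pairs, and for these the assignments satisfy the equations (3) of (R2)–(R5). Finally, the $\mathrm{Val}$ atoms ensure that the constructed assignments are the only matches.

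Let $G'$ be obtained from $G$ by replacing each edge $e$ with a path of $L_e$ edges. The hyperedges are the edges of $G'$, each enlarged by private vertices. In a set that meets all hyperedges, a private vertex can be replaced by an end of the corresponding edge. The minimum size of such a set is therefore the vertex cover number of $G'$.

Subdividing an edge twice increases the vertex cover number by one. Hence $G$ has a vertex cover of size $\ell$ if and only if there is a legal committee of size
$$k=|C|-\ell-\sum_e\frac{L_e-1}{2}.$$
The construction creates $O(mn)$ facts and takes time polynomial in $m+n$. ∎

## C Proof of Theorem 3

Vertex Cover is NP-complete for maximum degree three [9]. Theorem 2 therefore has two immediate consequences. If $g_M$ is bounded, then $\mathrm{Legal}(\delta_M)$ and $\mathrm{Win}(\delta_M)$ are in P. If $g_M(n)\ge n/2-O(1)$, then both are NP-complete.

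Let $\phi_0,\phi_1,\dots$ be a standard enumeration of the partial computable functions. Counter machines compute all these functions, uniformly in the index [15]. From $e$ we can thus construct a machine $M_e$ that computes $\phi_e(0),\phi_e(1),\dots$ in turn, using counters other than the output. During the computation of $\phi_e(i)$ for even $i$, it increments the output after every instruction. At all other times it leaves the output alone. Write $\delta_e=\delta_{M_e}$. The two consequences above give the following.

**Lemma C.1.** *Suppose that $i$ is least with $\phi_e(i)$ undefined. If $i$ is even, then $\mathrm{Legal}(\delta_e)$ and $\mathrm{Win}(\delta_e)$ are NP-complete. If $i$ is odd, then both are in P.*

We now apply Ladner's method [13] (see also [1]). Enumerate the polynomially clocked algorithms and the polynomially clocked oracle algorithms. Define two searches.

- $\mathrm{Alg}(e,i)$ searches for an input on which the $i$th algorithm disagrees with $\mathrm{Legal}(\delta_e)$.
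- $\mathrm{Red}(e,i)$ searches for a formula on which the $i$th oracle algorithm, with oracle $\mathrm{Win}(\delta_e)$, disagrees with SAT.

Both are partial computable in $(e,i)$, since the problems involved can be decided by brute force, uniformly in $e$.

**Lemma C.2.** *Assume $\mathrm P\ne\mathrm{NP}$. If $\phi_e(2i)$ is given by $\mathrm{Alg}(e,i)$, then $2i$ is not the least undefined argument of $\phi_e$. If $\phi_e(2i+1)$ is given by $\mathrm{Red}(e,i)$, then neither is $2i+1$.*

*Proof.* In the first case, $\mathrm{Legal}(\delta_e)$ would be NP-complete by Lemma C.1, and the $i$th algorithm would solve it. In the second case, $\mathrm{Win}(\delta_e)$ would be in P, and SAT would reduce to it. ∎

*Part 1.* By the recursion theorem [16], there is an $e$ with $\phi_e(2i)=\mathrm{Alg}(e,i)$ and $\phi_e(2i+1)=\mathrm{Red}(e,i)$ for all $i$. By Lemma C.2, $\phi_e$ is total, so every search succeeds. Thus $\mathrm{Legal}(\delta_e)$ is not in P, and $\mathrm{Win}(\delta_e)$ is not NP-hard under Turing reductions. Since the former reduces to the latter, both statements hold for both problems.

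*Part 2.* Membership in P and NP-completeness are $\Sigma^0_2$ properties here: each says that some clocked algorithm or reduction is correct on all inputs. For hardness, we reduce from the $\Sigma^0_2$-complete problem of deciding whether the domain of $\phi_x$ is finite [16]. Let $\mathrm{Wait}(x,i)$ enumerate this domain and halt upon finding more than $i$ elements.

By the recursion theorem with parameters, we can compute from $x$ an index $e$ with
$$\phi_e(2i)=\mathrm{Alg}(e,i),\qquad \phi_e(2i+1)=\mathrm{Wait}(x,i).$$
If the domain is finite, then $\phi_e$ has a least undefined argument, which is odd by Lemma C.2. Both problems are then in P. If the domain is infinite, then $\phi_e$ is total, and neither problem is in P.

For NP-completeness, use instead
$$\phi_e(2i)=\mathrm{Wait}(x,i),\qquad \phi_e(2i+1)=\mathrm{Red}(e,i).$$
A finite domain makes both problems NP-complete. An infinite domain makes $\phi_e$ total, and then neither problem is NP-hard.

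*Part 3.* Given a program, let $\phi_e(0)$ run it, and let $\phi_e(1)$ be undefined. By Lemma C.1, both problems are in P if the program halts, and both are NP-complete otherwise.

*Part 4.* Let $M$ set a counter to 1 and then work in rounds. In round $j$, it doubles this counter and adds $j^{c-1}$ to the output. The round takes $\Theta(2^j)$ steps, so $g_M(n)=\Theta(\log^c n)$. Theorem 2 gives the upper bound. It also maps Vertex Cover instances with $m$ vertices and maximum degree three to instances of size $N=2^{O(m^{1/c})}$, within time $2^{O(m^{1/c})}$. An algorithm with running time $2^{o(\log^cN)}$ would solve these instances in time $2^{o(m)}$, which contradicts ETH [10, 11]. ∎

## D Proof of Theorem 4

**Lemma D.1.** *Under the condition of Theorem 4, a winning committee can be found in polynomial time.*

*Proof.* Following the keys from the constants gives at most one possible value for each fixed variable. If some fixed variable has none, then every committee is legal. Otherwise, substitute these values.

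A committee $B$ is now legal exactly when some ground atom is false in $D+B$, or the atoms of some component have no satisfying assignment. We optimize over each of these constantly many options separately.

A ground atom, or a component with at most one committee variable, either gives a condition independent of $B$ or excludes a set of candidates. For a component with two committee variables, one determining the other, the forbidden pairs form a digraph of out-degree at most one. Each component of this digraph has at most one cycle, so the Fact of Section 2 applies. ∎

**Lemma D.2.** *If some component $W$ violates the condition, then $\mathrm{Win}(\delta)$ is NP-hard.*

*Proof.* Give each variable outside $W$ one fresh value. Let $K$ consist of the values of the terms outside $W$ that occur in $\mathrm{Com}$ atoms. These are candidates of weight 1, all other candidates have weight 0, and $\theta=|K|$. A committee that meets the threshold must then contain $K$.

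We specify assignments to $W$, and let $D$ consist of the non-$\mathrm{Com}$ atoms instantiated by them. In an atom that contains a variable of $W$, every key attribute holds a variable of $W$, since otherwise all variables of the atom would be fixed.

*Case 1: $W$ has at least three committee variables $c_1,c_2,c_3$.* Take a graph of maximum degree three. By König's theorem, its vertex–edge incidences can be colored with three colors so that incidences at the same vertex, or at the same edge, have different colors. For each edge $e$, assign to $c_i$ the end of $e$ whose incidence has color $i$, if there is one. Give all other variables of $W$ fresh values.

The value of any given variable of $W$ identifies $e$, so the keys hold. Since $W$ is connected and there are no self-joins, there are no other satisfying assignments. Take the values of the committee variables as candidates. Once $K$ is selected, the forbidden sets are the edges of the graph, each enlarged by private candidates. As in Lemma B.3, this gives a reduction from Vertex Cover.

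*Case 2: $W$ has exactly two committee variables $c_1,c_2$, and neither determines the other.* Take a loopless digraph, whose arcs will be candidates. Create an assignment for each vertex $v$, each arc $e$ entering $v$, and each arc $f$ leaving $v$. It gives $y\in W$ the value

- $v$, if both $c_1$ and $c_2$ determine $y$;
- $e$, if only $c_1$ does;
- $f$, if only $c_2$ does;
- $(e,f)$, if neither does.

A committee variable that determines the term in a key attribute determines every term of that atom, so the keys hold. The value of any given variable of $W$ identifies $v$. By connectivity and the absence of self-joins, every satisfying assignment therefore maps $c_1$ and $c_2$ to arcs that enter and leave a common vertex.

Consequently, a set of arcs can be added to $K$ exactly when no vertex is both a head and a tail in it. These sets are the subsets of directed cuts. Deciding whether a directed cut of at least a given size exists is NP-hard, as one sees from Max Cut [9] by replacing each edge with two opposite arcs. ∎

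Lemmas D.1 and D.2 establish Theorem 4.
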